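# Optimal No-Regret Opinion Dynamics via Disagreement-Adaptive Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Friedkin–Johnsen game with limited information, each of $n$ agents sees the opinion of one random neighbor per round. Fotakis, Kandiros, Kontonis and Skoulakis gave no-regret dynamics whose distance from equilibrium in round $T$ is $\widetilde O(T^{-\min\{1/2,\rho\}})$, where $\rho$ is the smallest self-confidence of an agent. Their lower bound is roughly $1/T$. We close this gap: for $\rho\le 1/2$, the optimal rate is $\Theta(\min\{1,\sqrt{\log n/(\rho T)}\})$. One rule attains this rate, with $\log(n/\rho)$ in place of $\log n$, while guaranteeing regret $O(\log T)$ with an absolute constant. No prescribed step-size schedule can do both. We also allow agents with zero self-confidence. The absorption time $H$ of the network then replaces $1/\rho$, and the same rule attains the optimal cumulative squared error $\Theta(H\log(1+T/H))$ without knowing $H$.

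## 1 Introduction

A basic question about learning in games is how quickly players reach equilibrium when each runs a no-regret algorithm. The opinion model of Friedkin and Johnsen (1990) is a natural setting for it. Every agent pays for disagreeing with her neighbors and for departing from her innate opinion, and the resulting game has a unique equilibrium (Bindel et al., 2015).

Fotakis et al. (2018, 2023) introduced a version in which an agent meets one random neighbor per round and learns only that neighbor's opinion. They showed that Follow the Leader has logarithmic regret. If everyone uses it, then

$$\mathbb E\|x_T-x^*\|_\infty=O\big(\sqrt{\log n}\,(\log T)^{3/2}\,T^{-\min\{1/2,\rho\}}\big).$$

They also showed that no dynamics arising from a no-regret algorithm converges at rate $T^{-1-c}$ on every instance, for any $c>0$.

These bounds are far apart. When agents give little weight to their innate opinions, the upper bound requires exponentially many rounds in $1/\rho$ to reach constant accuracy. It gives no guarantee if even one agent has zero self-confidence. Larger steps speed up convergence, as is known from temporal-difference learning (Wainwright, 2019; Li et al., 2024). However, they also increase regret, and the appropriate size can depend on parts of the network that an agent cannot see.

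**Our Contributions.**

1. We determine the optimal convergence rate of no-regret dynamics, up to an absolute constant, jointly in $n$, $\rho$ and $T$ (Corollary 1).

2. We give a rule with regret $O(\log T)$ on every sequence and error $O(\sqrt{\log(n/\rho)/(\rho T)})$ in self-play. It uses no information about the network (Proposition 1 and Theorem 4.1). Every prescribed schedule with comparable regret has error at least $T^{-O(\rho)}$, up to a constant factor (Proposition 5).

3. We treat arbitrary self-confidences, including zero. The same rule has optimal cumulative squared error in terms of the unknown absorption time $H$ (Theorems 4.2 and 4.4). A damped version has last-iterate error $\widetilde O(\sqrt{H/T}+H^3/T)$ (Theorem 4.3).

**Technical Challenges.** Our step size is inversely proportional to the squared disagreement accumulated so far, as in the one-dimensional Online Newton Step (Hazan et al., 2007). An agent who sees large disagreement therefore moves slowly and delays everyone who listens to her. The main observation is that the expected disagreement along an entire chain of influence is bounded, however long the chain is. The total delay is consequently a small fraction of the elapsed time.

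A second difficulty is that the steps depend on the noise, so unrolling the recursion does not produce a martingale. We use an exponential potential in which the square of the current opinion pays for both the noise and the changes in step size. Appendix A compares the results with related work.

## 2 Background

Products, squares, logarithms and inequalities of vectors are entrywise. The letters $C$ and $c$ denote positive absolute constants.

### 2.1 The Friedkin–Johnsen Game

An instance consists of a row-stochastic matrix $P$, innate opinions $s\in[0,1]^n$ and self-confidences $\alpha\in[0,1]^n$. Given opinions $x\in[0,1]^n$, agent $i$ has expected cost

$$\alpha_i(x_i-s_i)^2+(1-\alpha_i)\sum_jP_{ij}(x_i-x_j)^2.$$

Set $Q=\operatorname{diag}(\mathbf 1-\alpha)P$, $K=I-Q$ and $\rho=\min_i\alpha_i$. In the game $P_{ii}=0$, although our upper bounds do not need this.

**Assumption 1.** From every agent, a directed path in the support of $P$ leads to an agent with positive self-confidence.

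Under this assumption, $G=K^{-1}=\sum_{k\ge0}Q^k$ exists and $G\ge I$ entrywise. Since $K\mathbf 1=\alpha$, we have $G\alpha=\mathbf 1$. The equilibrium is $x^*=G(\alpha s)\in[0,1]^n$.

### 2.2 Absorption Time and Disagreement

**Definition 1 (Absorption time).** Let $H=\|G\mathbf 1\|_\infty$.

Consider a walk that stops at $i$ with probability $\alpha_i$ and otherwise moves according to $P$. Then $H$ is its largest expected length. In particular, $1\le H\le1/\rho$, and $H$ is finite even when $\rho=0$.

**Observation 1 (Total variance).** Fix $x\in[0,1]^n$. Let $y_i=\alpha_is_i+(1-\alpha_i)x_{J_i}$, where $J_i\sim P_{i\cdot}$. Convexity of the square gives

$$\mathbb E[y^2]-x^2\le\alpha-Kx^2. \tag{1}$$

When $x=x^*$, the left side is the vector $\sigma_*^2$ of variances of the $y_i$. Multiplying by $G$ gives $G\sigma_*^2\le\mathbf 1$.

This is a form of the total-variance bound for Markov reward processes (Sobel, 1982; Azar et al., 2013).

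## 3 Problem Formulation

**Online Learning Protocol.** In each round $t=1,2,\ldots$:

- Every agent $i$ expresses an opinion $x_{i,t}\in[0,1]$.
- She meets a neighbor $J\sim P_{i\cdot}$, drawn independently of earlier rounds, and observes $x_{J,t}$.
- She pays $\alpha_i(x_{i,t}-s_i)^2+(1-\alpha_i)(x_{i,t}-x_{J,t})^2$.

Agent $i$ knows $s_i$ and $\alpha_i$. She does not know $P$, $n$, the other agents' parameters, or the identity of $J$. Our upper bounds allow arbitrary dependence between meetings in the same round.

**Objective and Regret.** Let $y_{i,t}=\alpha_is_i+(1-\alpha_i)x_{J,t}$. The cost of expressing $u$ equals $(u-y_{i,t})^2$ plus a term independent of $u$. Thus the regret of agent $i$ is

$$R_{i,T}=\sum_{t\le T}(x_{i,t}-y_{i,t})^2-\min_{u\in[0,1]}\sum_{t\le T}(u-y_{i,t})^2.$$

A rule is *no-regret* if $R_{i,T}\le o(T)$ uniformly over all sequences of observed opinions. We seek a no-regret rule for which $e_t=x_t-x^*$ is small when everyone follows it.

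Write $\mathbb E_t$ for expectation conditional on the rounds before $t$. Define

$$g_t=y_t-x_t,\qquad \xi_t=y_t-\mathbb E_ty_t,\qquad \sigma_t^2=\mathbb E_t\xi_t^2.$$

Then $\mathbb E_tg_t=-Ke_t$ and $\sigma_t^2\le\mathbb E_tg_t^2$.

## 4 Algorithm and Convergence Analysis

Each agent keeps an opinion and an inverse step size $m$, which we call her *inertia*.

> **Algorithm 1** (for agent $i$, with switches $\beta,b\in\{0,1\}$)
>
> Initialize $x_{i,1}=s_i$ and $m_{i,1}=4$.
>
> In round $t$, express $x_{i,t}$, compute $g_{i,t}=y_{i,t}-x_{i,t}$, and set
>
> $$x_{i,t+1}=x_{i,t}+\frac{g_{i,t}}{m_{i,t}},\qquad m_{i,t+1}=m_{i,t}+\frac{\alpha_i+\beta g_{i,t}^2+b\,t^{-1/3}}{100}.$$

The main version is the **adaptive rule**, $(\beta,b)=(1,0)$. We also use the **scheduled rule** $(0,0)$ and the **damped rule** $(1,1)$. In each case opinions stay in $[0,1]$, and $m_t$ is determined before round $t$. We have not optimized constants.

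**Proposition 1 (Regret).** On every sequence, the adaptive and damped rules satisfy

$$R_{i,T}\le4+200\log(1+T).$$

If $\alpha_i>0$, the scheduled rule satisfies $R_{i,T}\le4+(200/\alpha_i)\log(1+T)$.

Logarithmic regret is optimal for the squared loss (Takimoto and Warmuth, 2000).

To analyze self-play, put $M_t=\operatorname{diag}(m_t)$. The error satisfies

$$e_{t+1}=(I-M_t^{-1}K)e_t+M_t^{-1}\xi_t.$$

For a fixed round $N$, define the noise accumulated since $N$ by

$$w_N=0,\qquad w_{t+1}=(I-M_t^{-1}K)w_t+M_t^{-1}\xi_t. \tag{2}$$

We bound $e_T-w_T$ and $w_T$ separately.

### 4.1 Step 1: Forgetting Earlier Error

The vector $Gm_T$ is the expected total inertia along the walk of Section 2.2. It measures the delay in forgetting earlier errors.

**Proposition 2 (Forgetting).** For $T>N$, on every sample path,

$$\|e_T-w_T\|_\infty\le\frac{\|Gm_T\|_\infty}{T-N}\,\|e_N\|_\infty.$$

**Proposition 3 (Total inertia).** Let $\delta\in(0,1)$ and $L\ge\max\{1,\log(n/\delta)\}$. With probability at least $1-\delta$, simultaneously for all $T$,

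$$\|Gm_T\|_\infty\le T/25+5HL+bHT^{2/3}.$$

The coefficient of $T$ does not depend on the network. This is why the agents need not know $H$.

### 4.2 Step 2: Controlling the Noise

Fix $\lambda>0$, $\nu\ge1$ and $v\ge0$. Call round $t$ *regular* if, for every $i$,

$$m_{i,t}\ge\lambda+70\nu,\qquad \frac{4\lambda^2\sigma_{i,t}^2}{m_{i,t}}+bt^{-1/3}\le v+\frac{\nu\sigma_{i,t}^2}{4}. \tag{3}$$

**Proposition 4 (Noise).** Fix $N<T$, $\delta\in(0,1)$ and a constant $\underline m>0$ with $m_N\ge\underline m\mathbf 1$ almost surely. Let $B\ge6HT/\underline m$. The probability that rounds $N,\ldots,T-1$ are all regular and

$$\lambda\|w_T\|_\infty>\nu+1+vH+\log(2nB/\delta)$$

is at most $\delta$. For the scheduled rule, if these rounds are regular almost surely, one may take $B=1$.

### 4.3 Convergence Rates

**Theorem 4.1 (Last iterate).** Suppose $\rho>0$. If everyone uses the adaptive rule, then for all $T\ge1$,

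$$\mathbb E\|x_T-x^*\|_\infty\le C\sqrt{\frac{\log(2n/\rho)}{\rho T}}.$$

For the scheduled rule, $\log(2n/\rho)$ can be replaced by $\log(2n)$.

The next two theorems need only Assumption 1.

**Theorem 4.2 (Cumulative error).** If everyone uses the adaptive rule, then for all $T\ge1$,

$$\max_i\sum_{t\le T}\mathbb E(x_{i,t}-x_i^*)^2\le CH\log(1+T/H).$$

**Theorem 4.3 (Last iterate with unknown absorption time).** Fix $T$ and $\delta\in(0,1)$, and let $L=\log(36nT^3/\delta)$. If everyone uses the damped rule, then with probability at least $1-\delta$, for all $t\le T$,

$$\|x_t-x^*\|_\infty\le C\left(\sqrt{\frac{HL}{t}}+\frac{(H+L)^3}{t}\right).$$

### 4.4 Lower Bounds

The next result covers any dynamics that is not given $P$. It applies even if the agents share their parameters and the full record of who met whom.

**Theorem 4.4 (Lower bounds).** Fix $n\ge3$, $\rho\in(0,1/2]$ and any such dynamics. Among instances with $\min_i\alpha_i=\rho$, and hence $H\le1/\rho$:

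1. For every $T$, some instance has $\mathbb E\|e_T\|_\infty\ge c\min\{1,\sqrt{\log n/(\rho T)}\}$.
2. A single instance satisfies this inequality for infinitely many $T$.
3. For every $T$, some instance has $\max_i\sum_{t\le T}\mathbb Ee_{i,t}^2\ge c\rho^{-1}\log(1+\rho T)$.

Part 3 matches Theorem 4.2. Part 1, Proposition 1 and the scheduled case of Theorem 4.1 give the following.

**Corollary 1 (Optimal rate).** For $n\ge3$ and $\rho\in(0,1/2]$,

$$\inf_{\text{no-regret rules}}\ \sup_{\text{instances with }\min_i\alpha_i\ge\rho}\mathbb E\|x_T-x^*\|_\infty=\Theta\left(\min\left\{1,\sqrt{\frac{\log n}{\rho T}}\right\}\right).$$

The scheduled rule pays a factor $1/\alpha_i$ in regret. Avoiding that factor requires steps that react to the data.

**Proposition 5 (Prescribed schedules).** Consider $x_{i,1}=s_i$ and $x_{i,t+1}=x_{i,t}+\eta_tg_{i,t}$, where $\eta_t\in[0,1]$ depends only on $t$ and $\alpha_i$. Suppose that for $\alpha_i=\rho\in(0,1/4]$, its regret is at most $R\log(2T)$ for every $s_i$ and every sequence. Then, on an instance with four agents of self-confidence $\rho$,

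$$\mathbb E\|e_T\|_\infty\ge\tfrac13(2T)^{-32\rho R}.$$

Follow the Leader is the case $\eta_t=1/t$. It therefore does need exponentially many rounds in $1/\rho$.

## 5 Conclusion

The optimal rate of no-regret opinion dynamics is $\sqrt{\log n/(\rho T)}$. Adapting the steps to observed disagreement nearly preserves this rate while giving every agent logarithmic regret with an absolute constant. It also removes the need to know the absorption time.

Two questions remain. We do not know whether the additional $\log(1/\rho)$ is necessary for the adaptive rule. It affects the order only when $n$ is subpolynomial in $1/\rho$. Also, Theorem 4.3 has a lower-order term that we have not shown to be necessary.

# Appendix

## A Comparison with Temporal-Difference Learning and Learning in Games

If every $\alpha_i$ equals $1-\gamma$, then $x^*/(1-\gamma)$ is the value function of a discounted Markov reward process, and the scheduled rule is synchronous TD(0). Li et al. (2024) already show that the last iterate of TD learning is minimax optimal up to logarithmic factors, for target accuracy at most one in value-function units. Their steps are tuned to the common discount factor. In this special case, Theorem 4.1 gives expected error $O(\sqrt{\log(2n)/((1-\gamma)^3T)})$ for every $T$, with no further logarithms.

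Variance reduction gives instance-dependent guarantees (Khamaru et al., 2021). It evaluates two vectors at the same sampled state, which an agent observing one anonymous opinion cannot directly do.

Jordan et al. (2023) obtain nearly optimal regret and last-iterate convergence in strongly monotone games without knowing the curvature. Their guarantees concern Euclidean distance and have additional logarithms in $T$. Our bounds hold in the maximum norm and identify the dependence on $n$ and $\rho$.

Several ingredients are standard. Steps inversely proportional to accumulated squared gradients, and their regret analysis, appear in Hazan et al. (2007) and Mukkamala and Hein (2017). Splitting stochastic approximation into initial error and noise appears, for example, in Wainwright (2019). The construction for Theorem 4.4 adapts the nearly absorbing chains of Azar et al. (2013). Our main technical contribution is the analysis of interacting, data-dependent steps in Propositions 2–4.

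## B Proofs of Propositions 1–4

### B.1 Auxiliary Results

We use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $e^L$ with probability at most $e^{-L}$. The first bound below uses the second-order inequality of Cesa-Bianchi et al. (2007).

**Lemma 1.** Let $X_t$ be determined by rounds $1,\ldots,t$. Each of the following holds with probability at least $1-e^{-L}$, simultaneously for all $T$.

1. If $|X_t|\le1$, then $\sum_{t<T}(X_t-\mathbb E_tX_t)\le\frac1{16}\sum_{t<T}X_t^2+16L$.
2. If $0\le X_t\le1$, then $\sum_{t<T}X_t\ge\frac12\sum_{t<T}\mathbb E_tX_t-L$.

*Proof.* For $u\ge-1/2$, we have $e^{u-u^2}\le1+u$. Hence

$$\mathbb E_t\exp(X_t/16-X_t^2/256)\le\exp(\mathbb E_tX_t/16).$$

For $u\in[0,1]$, we have $e^{-u}\le1-u/2$, so in the second case $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$. Apply Ville's inequality to the corresponding products. ∎

Set $D_t=y_t^2-x_t^2$. Then $|D_t|\le\mathbf 1$ and $D_t^2\le4g_t^2$. Expanding the update gives

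$$m_t(x_{t+1}^2-x_t^2)=D_t-(1-1/m_t)g_t^2\le D_t-\tfrac34g_t^2. \tag{4}$$

### B.2 Proof of Proposition 1

Drop the index $i$. Fix $u\in[0,1]$ and put $d_t=(x_t-u)^2$. Direct expansion gives

$$(x_t-y_t)^2-(u-y_t)^2=m_t(d_t-d_{t+1})-d_t+g_t^2/m_t.$$

Since $m_{t+1}-m_t\le1$, summation yields $R_T\le4+\sum_{t\le T}g_t^2/m_t$. If $\beta=1$, then

$$\frac{g_t^2}{m_t}\le100\,\frac{m_{t+1}-m_t}{m_t}\le200\log\frac{m_{t+1}}{m_t}. \tag{5}$$

For the scheduled rule, the same bound holds with an extra factor $1/\alpha_i$. Finally, $m_{T+1}/m_1\le1+T$. ∎

### B.3 Proof of Proposition 2

Define $z_N=\mathbf 1$ and $z_{t+1}=(I-M_t^{-1}K)z_t$. The matrices $I-M_t^{-1}K$ are nonnegative. Therefore $z_t\ge0$ and

$$|e_T-w_T|\le\|e_N\|_\infty z_T.$$

The matrices $I-KM_t^{-1}$ are also nonnegative. Since $Kz_N=\alpha$ and $Kz_{t+1}=(I-KM_t^{-1})Kz_t$, we have $Kz_t\ge0$ for all $t$. Thus $z_t$ is nonincreasing. As $m_t$ is nondecreasing,

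$$K\sum_{t=N}^{T-1}z_t=\sum_{t=N}^{T-1}m_t(z_t-z_{t+1})\le m_T.$$

Multiplying by $G$ gives $(T-N)z_T\le Gm_T$. ∎

### B.4 Proof of Proposition 3

Let $A=\sum_{t<T}g_t^2$. Summation by parts gives $\sum_{t<T}m_t(x_t^2-x_{t+1}^2)\le m_T$. By (4),

$$\tfrac34A\le\sum_{t<T}D_t+m_T.$$

Apply Lemma 1(1) to each coordinate of $D_t$, take a union bound, and use (1). With probability at least $1-\delta$, for every $T$,

$$\tfrac12A\le T\alpha-K\sum_{t<T}x_t^2+m_T+16L\mathbf 1.$$

Multiplying by $2G$ gives $GA\le(2T+32HL)\mathbf 1+2Gm_T$. The definition of the inertia gives

$$Gm_T\le4H\mathbf 1+\frac{(T+\frac32bHT^{2/3})\mathbf 1+GA}{100}.$$

Combining the two inequalities,

$$0.98\,\|Gm_T\|_\infty\le0.03\,T+4.32\,HL+0.015\,bHT^{2/3},$$

which implies the claim. ∎

### B.5 Proof of Proposition 4

Define

$$\phi_t=\lambda w_t+\nu x_t^2-vG\mathbf 1,\qquad F_t=\exp(\phi_t).$$

**One regular round.** We first prove that, in a regular round,

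$$\mathbb E_t[m_{t+1}F_{t+1}]\le m_tF_t+e^{\nu+1}\alpha-KF_t. \tag{6}$$

Fix $i$, and abbreviate $m=m_{i,t}$, $g=g_{i,t}$ and $\sigma=\sigma_{i,t}$. Put

$$Z=\lambda\xi_{i,t}+\nu(D_{i,t}-\mathbb E_tD_{i,t}),\qquad U=\frac{Z-\nu g^2/2}{m},\qquad a=(\nu+1)\alpha_i-(K\phi_t)_i.$$

The inertia update gives $m\log(m_{i,t+1}/m)\le\alpha_i+g^2/100+bt^{-1/3}$. Combine this with (1), (2), (4) and $K\phi_t=\lambda Kw_t+\nu Kx_t^2-v\mathbf 1$. Since $\frac34\nu-\frac1{100}\ge\frac12\nu$, we obtain

$$m\log\frac{m_{i,t+1}F_{i,t+1}}{mF_{i,t}}\le a+mU+bt^{-1/3}-v. \tag{7}$$

The variable $Z$ is the centered value of $\lambda y_{i,t}+\nu y_{i,t}^2$. This is a $(\lambda+2\nu)$-Lipschitz function of $y_{i,t}$, so $\mathbb E_tZ^2\le(\lambda+2\nu)^2\sigma^2$. Consequently,

$$m^2\mathbb E_tU^2\le4\lambda^2\sigma^2+17\nu^2\mathbb E_tg^2.$$

Also $|Z|\le\lambda+\nu$, so $|U|\le1$ by (3). Using $e^U\le1+U+U^2$ and then both parts of (3),

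$$m\log\mathbb E_te^U\le\frac{4\lambda^2\sigma^2}{m}-\frac\nu4\mathbb E_tg^2\le v-bt^{-1/3}.$$

It follows from (7) that $\mathbb E_t[m_{i,t+1}F_{i,t+1}]\le m\exp(\phi_{i,t}+a/m)$. The exponent is the convex combination

$$\phi_{i,t}+\frac am=\Big(1-\frac1m\Big)\phi_{i,t}+\frac{\alpha_i}{m}(\nu+1)+\sum_j\frac{Q_{ij}}m\phi_{j,t}.$$

Jensen's inequality proves (6).

**Summing over rounds.** Let $\theta$ be the first nonregular round in $[N,T)$, or $T$ if there is none. Regularity is determined before the round begins, so (6) gives

$$\mathbb E[m_\theta F_\theta]\le\mathbb E[m_NF_N]+Te^{\nu+1}\alpha-K\,\mathbb E\sum_{t=N}^{\theta-1}F_t.$$

Multiply by $G$ and drop the last term, which is then nonpositive. Using $G\ge I$, $m_N\le5T\mathbf 1$ and $F_N\le e^\nu\mathbf 1$, we get

$$\mathbb E[m_\theta F_\theta]\le6HTe^{\nu+1}\mathbf 1.$$

Hence $\mathbb EF_{i,\theta}\le Be^{\nu+1}$.

For the scheduled rule, $m_t$ is deterministic. If all rounds are regular almost surely, (6) and $m_{t+1}\ge m_t$ bound $\mathbb EF_{i,t+1}$ by a convex combination of $e^{\nu+1}$ and the numbers $\mathbb EF_{j,t}$. Induction then gives the same conclusion with $B=1$.

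The argument is unchanged if $w$ and $\xi$ are replaced by $-w$ and $-\xi$. Since $F_{i,t}\ge\exp(\lambda w_{i,t}-vH)$, Markov's inequality and a union bound over the $n$ agents and two signs finish the proof. ∎

## C Proofs of the Convergence Theorems

For $T\ge2$, take $N=\lceil T/2\rceil$, so that $T-N\ge T/3$. On the event of Proposition 3, Proposition 2 gives

$$\|e_T\|_\infty\le\left(\frac3{25}+\frac{15HL}{T}+\frac{3bH}{T^{1/3}}\right)\|e_N\|_\infty+\|w_T\|_\infty. \tag{8}$$

### C.1 Proof of Theorem 4.1

Here $b=0$, and we may take $\underline m=\rho T/200$. Set $B=1200/\rho^2$ for the adaptive rule and $B=1$ for the scheduled rule. For $\delta\in(0,1)$, put

$$L=1+\log(2nB/\delta),\qquad \nu=L,\qquad v=0,\qquad \lambda=\tfrac14\sqrt{L\underline m}.$$

Suppose $\underline m\ge100L$. Then every round from $N$ onward is regular. Proposition 4 gives $\|w_T\|_\infty\le2L/\lambda$ with probability at least $1-\delta$. Since $H\le1/\rho$, the coefficient in (8) is at most $1/4$. Thus, with probability at least $1-2\delta$,

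$$\|e_T\|_\infty\le\tfrac14\|e_N\|_\infty+10\sqrt{L/\underline m}.$$

If $\underline m<100L$, this holds because $\|e_T\|_\infty\le1$. Integrating the tail bound yields

$$\mathbb E\|e_T\|_\infty\le\tfrac14\mathbb E\|e_{\lceil T/2\rceil}\|_\infty+\frac a{\sqrt T},\qquad a=C\sqrt{\frac{\log(2nB)}\rho}\ge1.$$

Induction on $T$ gives $\mathbb E\|e_T\|_\infty\le2a/\sqrt T$. ∎

### C.2 Proof of Theorem 4.2

Fix $i$ and $t$, and drop these indices. Since $e_{i,t+1}^2\le2e^2+2g^2/m^2$, the update gives

$$m_{i,t+1}e_{i,t+1}^2-me^2\le2ge+\frac{2g^2}m+\frac{(\alpha_i+g^2)e^2}{50}. \tag{9}$$

Write $g=\zeta+d$, where

$$\zeta=\alpha_is_i+(1-\alpha_i)x_J^*-x_i^*,\qquad d=(1-\alpha_i)e_{J,t}-e.$$

The variable $\zeta$ has conditional mean zero and variance $\sigma_{*,i}^2$. The identity $2de=(1-\alpha_i)^2e_{J,t}^2-e^2-d^2$ therefore implies

$$\mathbb E_t[2ge]\le-(Ke_t^2)_i-\mathbb E_td^2.$$

Moreover, $g^2e^2\le2\zeta^2e^2+2d^2$. The terms in $d^2$ thus make a nonpositive contribution to the conditional expectation of (9).

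Let $S=\sum_{t\le T}\mathbb Ee_t^2$ and $\chi=(\alpha+2\sigma_*^2)/50$. Sum (9), take expectations and use (5):

$$KS\le4\cdot\mathbf 1+400\,\mathbb E\log m_{T+1}+\chi S.$$

Observation 1 gives $G\chi\le\frac3{50}\mathbf 1$. Multiplying by $G$ and rearranging,

$$\|S\|_\infty\le C\big(H+\|G\,\mathbb E\log m_{T+1}\|_\infty\big).$$

Integrating Proposition 3 gives $\|G\,\mathbb Em_{T+1}\|_\infty\le C(T+H)$. Apply $\log m\le\log r+m/r$ with $r=1+T/H$ to obtain

$$\|S\|_\infty\le CH\big(1+\log(1+T/H)\big).$$

This proves the claim for $T\ge H$. For $T<H$, use $\|S\|_\infty\le T$. ∎

### C.3 Proof of Theorem 4.3

Let $C_0$ be a sufficiently large absolute constant, and define

$$\varepsilon_t=C_0\left(\sqrt{HL/t}+(H+L)^3/t\right).$$

For each $t\le T$ with $\varepsilon_t<1$, apply Proposition 4 between rounds $\lceil t/2\rceil$ and $t$, with

$$\lambda=8L/\varepsilon_t,\qquad \nu=1,\qquad v=L/H,\qquad \underline m=1,\qquad B=6T^2,$$

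and failure probability $\delta/(3T)$. This choice of $B$ is valid because $H\le t$.

Also apply Proposition 3 with failure probability $\delta/3$, and Lemma 1(2) to each sequence $g_{i,t}^2$. All these conclusions hold together with probability at least $1-\delta$. On that event, we prove $\|e_t\|_\infty\le\varepsilon_t$ by induction.

There is nothing to prove if $\varepsilon_t\ge1$. Otherwise, put $\varepsilon=\varepsilon_t$ and $N=\lceil t/2\rceil$. Then

$$t^{1/3}\ge C_0^{1/3}(H+L). \tag{10}$$

The induction hypothesis gives $\|e_N\|_\infty\le2\varepsilon$ and $\|e_\tau\|_\infty\le4\varepsilon$ for $t/4\le\tau<t$.

**Lower bounds on the inertia.** Fix $i$ and $\tau\in[N,t)$. Write $m=m_{i,\tau}$ and $\sigma=\sigma_{i,\tau}$. The damping term gives $m\ge t^{2/3}/200$.

Standard deviation is a seminorm, so $|\sigma_{i,\tau'}-\sigma|\le8\varepsilon$ for every $\tau'\in[t/4,t/2)$. There are at least $t/8$ such rounds. If $\sigma\ge16\varepsilon$, Lemma 1(2) therefore gives

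$$100m\ge\frac{t\sigma^2}{64}-L\ge\frac{t\sigma^2}{128},$$

where the last step uses $t\varepsilon^2\ge L$. If $\sigma<16\varepsilon$, use the damping bound. In both cases, with $C$ independent of $C_0$,

$$\frac{\sigma^2}m\le C\left(\frac1t+\frac{\varepsilon^2}{t^{2/3}}\right).$$

**Regularity.** By the definition of $\varepsilon$ and (10),

$$\lambda\le\frac{8t^{2/3}}{C_0},\qquad \frac{\lambda^2}t\le\frac{64L}{C_0^2H},\qquad \frac{\lambda^2\varepsilon^2}{t^{2/3}}\le\frac{64L}{C_0^{2/3}H},\qquad \tau^{-1/3}\le\frac2{C_0^{1/3}H}.$$

For large $C_0$, both conditions in (3) follow. Proposition 4 now gives

$$\|w_t\|_\infty\le(2+2L)/\lambda\le\varepsilon/2.$$

By (10), the coefficient in (8), applied at time $t$, is at most $1/4$. Hence $\|e_t\|_\infty\le\varepsilon$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 4.4

We use the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2). It implies that any test between two equally likely distributions with relative entropy $D$ errs with probability at least $e^{-D}/4$.

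**The instances.** Let $k=\lfloor(n-1)/2\rfloor$ and $\gamma=1-\rho$. Create $k$ pairs $(u_j,u_j')$ with innate opinion zero and self-confidence $\rho$. The remaining agents have innate opinion and self-confidence one, and always meet $u_1$. Choose one of them as an anchor.

Agent $u_j'$ always meets $u_j$. Agent $u_j$ meets the anchor with probability $q_j\in[\rho/4,\rho]$, and otherwise meets $u_j'$. All meetings are independent. The equilibrium opinion of $u_j$ is $f(q_j)$, where

$$f(q)=\frac{\gamma q}{1-\gamma^2+\gamma^2q},\qquad f'(q)\ge\frac1{18\rho}\quad\text{on }[\rho/4,\rho].$$

**Part 1.** Fix any $\bar q\in[\rho/4,\rho/2]^k$ and put

$$h_T=\min\left\{\frac\rho2,\sqrt{\frac{\rho\log(2k)}{6T}}\right\}.$$

Choose the $q_j$ independently and uniformly from $\{\bar q_j,\bar q_j+h_T\}$. For one pair, the relative entropy between the two meeting histories is at most

$$\frac{Th_T^2}{\bar q_j(1-\bar q_j)}\le\frac{6Th_T^2}\rho\le\log(2k).$$

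The optimal test for $q_j$ therefore errs with probability at least $1/(8k)$. The posterior factors over the pairs, so the probability of identifying all the $q_j$ is at most $(1-1/(8k))^k\le8/9$.

An estimate within distance less than $h_T/(36\rho)$ of $x^*$ identifies them all. Hence one of these instances satisfies

$$\mathbb E\|e_T\|_\infty\ge\frac{h_T}{324\rho}.$$

Since $\log(2k)\ge\frac12\log n$, Part 1 follows.

**Part 2.** Let $O_N$ be the set of $q\in(\rho/4,\rho/2)^k$ for which $\mathbb E_q\|e_T\|_\infty>h_T/(325\rho)$ for some $T\ge N$. For fixed $T$, this expectation is continuous in $q$, since there are finitely many meeting histories. Thus $O_N$ is open.

It is also dense, because Part 1 applies at every $\bar q$ and $h_T\to0$. By the Baire category theorem, some $q$ belongs to every $O_N$.

**Part 3.** Use only one pair, treating the other agents like the anchor. The same two-point test gives, for every $q\in[\rho/4,\rho/2]$,

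$$\mathbb E_qe_{u_1,t}^2+\mathbb E_{q+h_t}e_{u_1,t}^2\ge c\min\{1,1/(\rho t)\}.$$

Integrate over this interval. For $q$ uniform on $[\rho/4,\rho]$, the mean squared error in round $t$ is then at least $c'\min\{1,1/(\rho t)\}$. Summing over $t$ gives at least $c''\rho^{-1}\log(1+\rho T)$. Some $q$ attains at least this average. ∎

### D.2 Proof of Proposition 5

Let $\gamma=1-\rho$, and consider one agent with innate opinion $1/2$. An adversary chooses $y_t\in\{1/2-\gamma/2,\,1/2+\gamma/2\}$ on the opposite side of $1/2$ from $x_t$, breaking ties arbitrarily.

Put $d_t=|x_t-1/2|$. Her loss exceeds that of the fixed opinion $1/2$ by at least $\gamma d_t$. Also,

$$d_t+d_{t+1}\ge|x_{t+1}-x_t|\ge\gamma\eta_t/2.$$

Her regret is therefore at least $\frac{\gamma^2}4\sum_{t<T}\eta_t$. It follows that $\sum_{t<T}\eta_t\le8R\log(2T)$.

Now take four agents with self-confidence $\rho$. Agents 3 and 4 have innate opinion one and always meet each other, so their opinions remain one. Agents 1 and 2 have innate opinion zero. Each meets the other with probability $\gamma$ and agent 3 with probability $\rho$.

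Their equilibrium opinion is $\gamma/(1+\gamma)\ge1/3$. By symmetry,

$$\mathbb Ee_{1,t+1}=\big(1-(1-\gamma^2)\eta_t\big)\mathbb Ee_{1,t}.$$

Since $1-\gamma^2\le2\rho\le1/2$, and $1-u\ge e^{-2u}$ on $[0,1/2]$,

$$\mathbb E\|e_T\|_\infty\ge|\mathbb Ee_{1,T}|\ge\tfrac13\exp\Big(-4\rho\sum_{t<T}\eta_t\Big)\ge\tfrac13(2T)^{-32\rho R}.\qquad∎$$
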